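# When Should a Data Point Be Removed? A Mirror Law for Time-Varying Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying Influence Measurement (TIM) reports the training window in which a point's influence appears. We ask whether this is also the window in which keeping or removing the point matters to the final model. For gradient descent whose curvature and per-example gradients settle, it is the *opposite* window. We prove that: 1) TIM on $[a,b]$ approximates the effect of deletion during $[T-b,T-a]$. For bounded logistic regression runs, this holds at all but a bounded number of dyadic horizons, uniformly in the dataset and dimension. 2) When gradient covariance equals curvature, reweighting each of $m$ windows by its own scores is, to first order, never better than static reweighting. Mirrored scores are optimal and gain at most a factor $\frac12\sqrt{9+\ln m}$, with sharp leading constant. 3) At a fixed pruning fraction in Gaussian regression, timing becomes polynomially powerful, and we find the exact exponent.

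## 1 Introduction

TIM (Anonymous) resolves data influence into training windows and sorts points into patterns such as Early Influencers and Late Bloomers. Its authors propose turning these measurements into a curriculum by pruning, in each epoch, the points that score worst in that epoch.

This step identifies two different times. TIM's definition removes a point from the start of training and varies the time of *observation*. A curriculum varies the time of *removal* and observes the final model. The two profiles have the same total. How are they otherwise related?

The question is difficult for three reasons. First, training starts away from equilibrium, so the Hessians change and do not commute. Second, influence persists into late windows through very small eigenvalues, so bounds involving a condition number are uninformative. Third, actual pruning changes the residuals on which later pruning acts.

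Our answer is that the profiles are mirror images. Influence that takes $t$ steps to appear must be injected $t$ steps before the end. Late Bloomers therefore matter at the start of training, and Early Influencers matter at the end. We make three contributions.

- We prove this mirror law with a relative error independent of dimension, sample size and conditioning (Theorems 4.1 and 4.2).
- We rank the forward, static and mirrored uses of TIM and find the largest first-order benefit of timing (Theorem 5.1).
- We find the exact polynomial reach of arbitrary pruning schedules in Gaussian regression (Theorem 5.4).

## 2 Related Works

Temporal attribution studies either 1) when influence is observed or 2) when data are used.

The first group includes TIM, Xu & Wu (2025), and Lee et al. (2025). Lee et al. find experimentally that ablating a point near its influence peak has the largest effect in a deep linear model. Those peaks occur at developmental transitions, where our small-drift hypothesis should not be expected to hold.

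The second group builds on SGD-influence (Hara et al., 2019). Wang et al. (2025) estimate the effect of deletion at one step, and Deng et al. (2026) study estimation error and look-ahead selection. Gu et al. (2025) derive selection scores from optimal control. SOURCE (Bae et al., 2024) assumes stationary Hessians and gradients within segments. Our Lemma A.2 bounds the relative error of such freezing. A spectral analysis of data curation (arXiv:2512.02409) argues that dynamic sampling can outperform static sampling.

Several ingredients are classical. The link between step and impulse responses is linear response theory (Kubo, 1957). Our energy estimates adapt the method of Lions (1961), and Appendix C uses a storage function (Willems, 1972). The square-root-logarithmic order in Theorem 5.1 is that of quadratic path-length bounds (Gupta et al., 2021). Theorem 5.4 is related to the loss of regularity under rough time-dependent coefficients (Fackler, 2017).

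To our knowledge, the quantitative mirror law, the forward-versus-static inequality and the pruning exponent are new.

## 3 Preliminaries and Problem Formulation

**Preliminaries.** Let $\mu$ be the uniform distribution on $N$ training points, or a population. We study full-batch training with weights:

$$\theta_{t+1}=\theta_t-\eta\,\mathbb E_\mu[w_t(z)\nabla\ell(z;\theta_t)].\tag{1}$$

The reference run has $w_t\equiv1$. Along it, let $H_t$ be the training Hessian and $P_t=I-\eta H_t$ the influence propagator. Define $G_t:\mathbb R^d\to L^2(\mu)$ by $(G_tu)(z)=\langle\nabla\ell(z;\theta_t),u\rangle$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for $L^2(\mu)$ and operator norms.

Fix a query $q$, such as the final test-loss gradient. For $s<t$, set

$$K(s,t)=\eta\,G_sP_{s+1}\cdots P_{t-1}q .$$

Its value at $z_j$ is $N$ times the first-order change in $\langle q,\theta_t\rangle$ from dropping $z_j$ at step $s$.

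**Problem Formulation.** In this normalization, the TIM score and the deletion effect of a window are

$$Q^{[a,b]}=\sum_{s<b}K(s,b)-\sum_{s<a}K(s,a),\qquad D^{[a,b]}=\sum_{a\le s<b}K(s,T).\tag{2}$$

They agree on $[0,T]$. Split $T=mW$ steps into $m\ge2$ equal windows, and write $Q_k,D_k$ for their values on $[kW,(k+1)W]$, where $0\le k<m$. We ask what the scores $Q_k$ reveal about the effects $D_k$.

## 4 The Mirror Law

### 4.1 Stationary Runs

If $H_t=H$ and $G_t=G$ throughout, then $K(s,t)$ depends only on $t-s$. With $P=I-\eta H$,

$$Q_k=D_{m-1-k}=Ga_k,\qquad a_k=\eta\sum_{i=kW}^{(k+1)W-1}P^iq.\tag{3}$$

This identity is elementary. The issue is whether it survives a run that starts elsewhere and has not converged.

### 4.2 Runs with Drift

Let $H=H_T\succ0$ and $G=G_T$. Write $|u|_H=|H^{1/2}u|$. Define relative norms by $\|A\|_{\rm rel}=\|H^{-1/2}AH^{-1/2}\|$ for matrices and $\|B\|_{\rm rel}=\|BH^{-1/2}\|$ for gradient maps. Set

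$$\varepsilon_t=\|H_t-H\|_{\rm rel}+\|G_t-G\|_{\rm rel}+t\|H_t-H_{t-1}\|_{\rm rel}+t\|G_t-G_{t-1}\|_{\rm rel},$$

omitting the last two terms at $t=0$. The **drift** is $\varepsilon=(T^{-1}\sum_{t<T}\varepsilon_t^2)^{1/2}$. A short initial transient contributes little to it.

**Theorem 4.1 (Mirror Law).** *Suppose that, for some $\Lambda\ge1$:*

*(A1) $\Lambda^{-1}H\preceq H_t\preceq\Lambda H$ and $\eta H_t\preceq I$ for all $t\le T$;*

*(A2) $\Lambda^{-1}|u|_H\le\|Gu\|\le\Lambda|u|_H$ for all $u$;*

*(A3) $\varepsilon_t\le\Lambda$ for all $t<T$.*

*There is a constant $C$, depending only on $\Lambda$, such that if $\varepsilon\le1/C$, then*

$$\max_k\|Q_k-D_{m-1-k}\|\le C\sqrt m\,\varepsilon\,\|Q^{[0,T]}\|.$$

### 4.3 Logistic Regression

For logistic regression, small drift at most scales follows from boundedness alone.

**Theorem 4.2 (Few Exceptional Horizons).** *Consider logistic regression with $|x|\le1$, arbitrary labels and $\eta\le4$. Suppose $|\theta_t|\le R$ for $t\le T_{\max}$. For every $\delta\in(0,1)$, all but at most $C_R\,m/\delta^2$ of the horizons $T=m2^i\le T_{\max}$ satisfy*

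$$\max_k\|Q_k-D_{m-1-k}\|\le\delta\,\|Q^{[0,T]}\|\quad\text{for every }q.$$

*Here $C_R$ depends only on $R$. The same holds for TIM's moving query $q(t)=\nabla\ell(z_{\rm test};\theta_t)$ with $|x_{\rm test}|\le1$, where $D$ uses $q(T)$.*

Appendix A proves both theorems. One backward sweep computes every $D_k$, so it also approximates all $m$ TIM windows.

The error is relative to total influence. Standardized scores therefore match in windows whose spread is large compared with this error. Late windows need not be small. For example, suppose $H$ has eigenvalues $\lambda_i\asymp i^{-2}$ reaching below $1/(\eta T)$, and $q_i^2\asymp\lambda_i$. For fixed $m$, every term in (3) then has squared norm of order $\sqrt{\eta T}$, as does their sum.

## 5 Consequences for Data Pruning

### 5.1 Forward, Static and Mirrored Rules

Use weights $1+\rho h_k$ in window $k$, with $\|h_k\|\le1$. The rate at which $\langle q,\theta_T\rangle$ decreases with $\rho$, at $\rho=0$, is the **gain** $\Gamma=\sum_k\langle h_k,D_k\rangle$. Its maximum is $\Gamma_{\rm opt}=\sum_k\|D_k\|$.

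Table 1 defines three rules. Each normalizes a score from the reference run to unit norm, with zero scores giving $h_k=0$.

*Table 1: Three uses of TIM. The last column gives the gains, as $m\to\infty$, in the extremal example of Appendix B.*

| Rule | Score in window $k$ | Gain | Example |
|---|---|---|---|
| Forward | $Q_k$ | $\Gamma_{\rm fwd}$ | $\sim1$ |
| Static | $Q^{[0,T]}$ | $\Gamma_{\rm stat}$ | $\sim\sqrt{\ln m}$ |
| Mirrored | $Q_{m-1-k}$ | $\Gamma_{\rm mir}$ | $\sim\frac12\ln m$ |

We assume the information equality $G^*G=H$, which holds at the population optimum of a well-specified likelihood.

**Theorem 5.1 (Ordering of the Rules).** *For a stationary run with $\eta H\preceq I$ and $G^*G=H$,*

$$\Gamma_{\rm fwd}\le\Gamma_{\rm stat}\le\Gamma_{\rm mir}=\Gamma_{\rm opt}\le\tfrac12\sqrt{9+\ln m}\;\Gamma_{\rm stat}.\tag{4}$$

*The first inequality is strict unless every $Q_k$ is a nonnegative multiple of $Q_0$. The leading constant $\frac12$ is optimal, and $\Gamma_{\rm fwd}/\Gamma_{\rm stat}$ can be arbitrarily small.*

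Thus, whenever rankings change over time, following them forward is strictly worse than ignoring time. With 20 windows, even the best timing gains less than a factor $1.74$.

**Corollary 5.2 (Stability under Drift).** *Fix $m$ and $\Lambda$. Along runs satisfying (A1)–(A3) with $\varepsilon\to0$ and $\|G^*G-H\|_{\rm rel}\to0$, every relation in (4) holds up to $o(\Gamma_{\rm stat})$.*

### 5.2 Exact Retraining

Consider the **Gaussian model**: population training with squared loss $\frac12(\langle x,\theta\rangle-y)^2$, where

$$x\sim\mathcal N(0,H),\qquad 0\prec H\preceq I,\qquad y=\langle x,\theta^*\rangle+\xi .$$

The noise $\xi\sim\mathcal N(0,1)$ is independent of $x$. Take $\eta\le1$ and $\theta_0=\theta^*$. For pure-noise labels, this is zero initialization.

**Proposition 5.3.** *Fix $0<\alpha\le\frac12$. In each window, drop every point with a negative score with probability $2\alpha$, and average gradients over the retained data. For each rule in Table 1, the exact decrease of $\langle q,\theta_T\rangle$ is $\frac{2\alpha}{\pi(1-\alpha)}$ times its gain.*

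The ordering therefore holds even when the entire worse half of the data is removed.

### 5.3 Arbitrary Pruning Schedules

The rules above leave the Hessian unchanged. General schedules can first enlarge the residuals and then exploit them. For independent standard Gaussians $Z_1,Z_2$, define

$$\mathcal K_\alpha=\{(\mathbb E[wZ_1^2],\ \mathbb E[wZ_1Z_2]):0\le w\le1,\ \mathbb Ew\ge1-\alpha\}.$$

Let $\varphi_\alpha\in(0,\pi/2)$ be the largest polar angle in this planar set.

**Theorem 5.4 (Exact Reach of Timing).** *Fix $\alpha\in(0,1)$ and $\eta\in(0,1]$. In the Gaussian model, run (1) with $0\le w_t\le1$ and $\mathbb Ew_t\ge1-\alpha$. Let $L$ be the population loss. Static weights give $L(\theta_T)\le C_\alpha$, whereas*

$$\sup_{d,\,H,\,(w_t)}L(\theta_T)=T^{\tan^2(\varphi_\alpha/2)+o(1)}.$$

*Every smaller exponent is attained in dimension $O(\log T)$.*

For an extremal schedule, take $q=-H(\theta_T-\theta^*)/|\theta_T-\theta^*|_H$. The schedule lowers this query by a power of $T$, while static pruning lowers it by $O(1)$. The logarithmic ceiling in (4) therefore fails beyond first order.

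## 6 Conclusion

In runs with small drift, TIM measures how long a point's influence takes to arrive, so a curriculum should read its scores backwards. Our theorems concern full-batch training with a constant step and positive Hessians. They do not cover the nonconvex experiment in which the TIM paper finds per-epoch pruning superior. They do show that changing influence rankings alone cannot explain such an advantage. Extending the quantitative mirror law to mini-batch SGD remains open.

## References

Anonymous. How data influence changes in training? Time-varying influence measurement. Manuscript under review.

J. Bae, W. Lin, J. Lorraine, R. Grosse. Training data attribution via approximate unrolled differentiation. arXiv:2405.12186, 2024.

*Data curation through the lens of spectral dynamics: Static limits, dynamic acceleration, and practical oracles.* arXiv:2512.02409, 2025.

J. Deng et al. How faithful is trajectory-based data attribution? Error sources, remedies, and practical guidelines. arXiv:2605.18814, 2026.

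S. Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. *Ann. Inst. H. Poincaré C*, 2017.

Y. Gu et al. Data selection via optimal control for language models. *ICLR*, 2025.

C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.

S. Hara, A. Nitanda, T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.

R. Kubo. Statistical-mechanical theory of irreversible processes I. *J. Phys. Soc. Japan*, 1957.

J. H. Lee, M. Smith, M. Adam, J. Hoogland. Influence dynamics and stagewise data attribution. arXiv:2510.12071, 2025.

J.-L. Lions. *Équations différentielles opérationnelles et problèmes aux limites*. Springer, 1961.

J. T. Wang, D. Song, J. Zou, P. Mittal, R. Jia. Capturing the temporal dependence of training data influence. *ICLR*, 2025.

J. C. Willems. Dissipative dynamical systems. *Arch. Rational Mech. Anal.*, 1972.

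J. Xu, Z. Wu. Dynamic Influence Tracker: Measuring time-varying sample influence during training. arXiv:2502.10793, 2025.

## A Proof of the Mirror Law

Write $|f|_*=|H^{-1/2}f|$. Constants depend only on $\Lambda$, or on $R$ in Section A.3.

### A.1 Freezing the Hessian

**Lemma A.1.** *Let $x_0=0$ and $x_{k+1}=(I-\eta A_k)x_k+\eta f_k$, where each $A_k$ satisfies (A1). Then $\sum_{k\le n}|x_k|_H^2\le\Lambda^2\sum_{k<n}|f_k|_*^2$.*

*Proof.* Put $z_k=A_k^{-1}f_k$. Since $\eta A_k^2\preceq A_k$,

$$|x_{k+1}|^2-|x_k|^2\le-2\eta\langle x_k,A_k(x_k-z_k)\rangle+\eta|x_k-z_k|_{A_k}^2=\eta\big(|z_k|_{A_k}^2-|x_k|_{A_k}^2\big).$$

Sum over $k$ and use (A1), $|z_k|_{A_k}^2\le\Lambda|f_k|_*^2$ and $\eta|x_n|_H^2\le|x_n|^2$. □

For $n\ge1$ and $a+n\le T$, define

$$Y(a,n)=\sum_{s=a}^{a+n-1}K(s,a+n),\qquad Y_0(n)=\eta G\sum_{k<n}P^kq,\qquad \mathcal E=\sum_{k<n}\varepsilon_{a+k}^2.$$

**Lemma A.2.** *Under (A1)–(A3), $\|Y(a,n)-Y_0(n)\|\le C\sqrt{\mathcal E/n}\,\|Y_0(n)\|$.*

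*Proof.* **Step 1: Duality.** Fix a unit vector $h\in L^2(\mu)$. Set $A_k=H_{a+k}$, $b_k=G_{a+k}^*h$ and $b=G^*h$. Starting from zero, define

$$x_{k+1}=(I-\eta A_k)x_k+\eta b_k,\qquad x^0_{k+1}=Px_k^0+\eta b.$$

The difference $e_k=x_k-x_k^0$ satisfies $\langle h,Y(a,n)-Y_0(n)\rangle=\langle q,e_n\rangle$ and

$$e_{k+1}=(I-\eta A_k)e_k+\eta f_k,\qquad f_k=b_k-b-(A_k-H)x_k^0.$$

We have $x_k^0=H^{-1}(I-P^k)b$ and $|b|_*\le\Lambda$. Since $u(1-u)^{k-1}\le1/k$ on $[0,1]$,

$$|x_k^0|_H\le\Lambda,\qquad k|x_k^0-x_{k-1}^0|_H\le\Lambda.$$

Moreover,

$$f_k-f_{k-1}=b_k-b_{k-1}-(A_k-A_{k-1})x_{k-1}^0-(A_k-H)(x_k^0-x_{k-1}^0).$$

As $k\le a+k$, both $|f_k|_*$ and $k|f_k-f_{k-1}|_*$ are at most $C\varepsilon_{a+k}$.

**Step 2: The Dual Norm.** Let $y_k=e_{k+1}-e_k=\eta(f_k-A_ke_k)$. Lemma A.1 gives

$$\sum_{k\le n}|e_k|_H^2\le C\mathcal E,\qquad\text{and hence}\qquad\sum_{k<n}|y_k/\eta|_*^2\le C\mathcal E.\tag{5}$$

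Cauchy–Schwarz yields $|e_n|_*\le C\eta\sqrt{n\mathcal E}$.

**Step 3: The Hessian Norm.** For $1\le k<n$, differencing the recurrence gives

$$y_k=(I-\eta A_k)y_{k-1}+\eta r_k,\qquad r_k=f_k-f_{k-1}-(A_k-A_{k-1})e_{k-1}.$$

By (A3), $k|r_k|_*\le C(\varepsilon_{a+k}+|e_{k-1}|_H)$. The sequence $ky_k$ starts at zero and obeys

$$ky_k=(I-\eta A_k)(k-1)y_{k-1}+\eta\big[(k-1)r_k+y_k/\eta\big].$$

Lemma A.1 and (5) give $\sum_{k<n}|ky_k|_H^2\le C\mathcal E$. The identity $ne_n=\sum_{k<n}(e_{k+1}+ky_k)$ now gives $|e_n|_H\le C\sqrt{\mathcal E/n}$.

**Step 4: Splitting the Query.** Write $q=q_++q_-$, where $q_+$ is its component on eigenvalues of $H$ above $1/(\eta n)$. Then

$$|\langle q,e_n\rangle|\le|q_+|_*|e_n|_H+|q_-|_H|e_n|_*\le C\sqrt{\mathcal E/n}\,\big(|q_+|_*+\eta n|q_-|_H\big).$$

Since $\eta\sum_{k<n}(1-\eta\lambda)^k\ge\frac12\min(1/\lambda,\eta n)$, assumption (A2) bounds the parenthesis by $4\Lambda\|Y_0(n)\|$. Take the supremum over $h$. □

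### A.2 Proof of Theorem 4.1

We have $Q^{[0,t]}=Y(0,t)$ and $D^{[T-t,T]}=Y(T-t,t)$. The spectral theorem and (A2) give $\|Y_0(t)\|\le\Lambda^2\|Y_0(T)\|$. For $t\ge W$, Lemma A.2 therefore puts both quantities within $C\sqrt m\,\varepsilon\|Y_0(T)\|$ of $Y_0(t)$. Both vanish at $t=0$. Taking differences,

$$\|Q_k-Ga_k\|+\|D_{m-1-k}-Ga_k\|\le C\sqrt m\,\varepsilon\|Y_0(T)\|.\tag{6}$$

For sufficiently small $\varepsilon$, Lemma A.2 with $(a,n)=(0,T)$ gives $\|Y_0(T)\|\le2\|Q^{[0,T]}\|$. □

### A.3 Proof of Theorem 4.2

**Step 1: Total Movement.** Let $F$ be the training loss, $v_s=|\theta_{s+1}-\theta_s|$ and $n=T_{\max}$. Since $0\preceq\eta\nabla^2F\preceq I$, the update map is nonexpansive, so $v_s$ is nonincreasing. The standard descent inequalities are

$$v_s^2\le2\eta\big(F(\theta_s)-F(\theta_{s+1})\big),\qquad 2\eta\big(F(\theta_{s+1})-F(u)\big)\le|\theta_s-u|^2-|\theta_{s+1}-u|^2.$$

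Taking $u=\theta_n$ gives

$$\sum_{s<n}sv_s^2\le2\eta\sum_{r=1}^n\big(F(\theta_r)-F(\theta_n)\big)\le4R^2.$$

Thus $\sum_{s<n}(s+1)v_s^2\le12R^2$. By monotonicity, $tv_{t-1}\le5R$.

**Step 2: The Drift.** Restrict to the span of the features. On $[-R,R]$, the first two derivatives of the logistic loss are Lipschitz, and their absolute values lie between positive constants. Hence $H_t$ and $G_t^*G_t$ are comparable to $\mathbb E[xx^\top]$, and

$$\varepsilon_t\le C\big(|\theta_t-\theta_T|+tv_{t-1}\big).$$

This proves (A1)–(A3). The dual Hardy inequality, $\sum_t(\sum_{s\ge t}v_s)^2\le4\sum_s(s+1)^2v_s^2$, applied to $v_0,\dots,v_{T-1}$, gives

$$\varepsilon^2\le CB_T,\qquad B_T=\frac1T\sum_{s<T}(s+1)^2v_s^2.$$

**Step 3: Counting Horizons.** Summing over $T=m2^i\le n$ gives

$$\sum_TB_T\le2\sum_{s<n}(s+1)v_s^2\le24R^2.$$

For any small $c>0$, at most $24R^2m/(c\delta^2)$ horizons have $mB_T>c\delta^2$. With $c$ depending only on $R$, Theorem 4.1 handles all the others.

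**Step 4: The Moving Query.** We have $q(t)=\sigma_tq(T)$ with $|\sigma_t-1|\le C|\theta_t-\theta_T|$. For $t\ge W$, Cauchy–Schwarz gives $|\theta_t-\theta_T|^2\le TB_T/t\le mB_T$. The moving query multiplies $Q^{[0,t]}$ by $\sigma_t$. At the retained horizons, $\|Q^{[0,t]}\|\le C\|Q^{[0,T]}\|$. The extra relative error is therefore at most $C\sqrt{mB_T}$, which is absorbed by decreasing $c$. □

## B Proofs for the Three Rules

### B.1 Proof of Theorem 5.1

**Step 1: A Moment Sequence.** In (3), $a_k=(P^W)^ka_0$. Since $G^*G=H$, the spectral theorem gives a positive measure $\nu$ on $[0,1]$ with

$$\langle Q_k,Q_l\rangle=\langle a_k,Ha_l\rangle=c_{k+l},\qquad c_n=\int x^n\,d\nu(x).$$

Consequently,

$$\Gamma_{\rm fwd}=\sum_{k<m}\frac{c_{m-1}}{\sqrt{c_{2k}}},\qquad\Gamma_{\rm stat}^2=\sum_{k,l<m}c_{k+l},\qquad\Gamma_{\rm mir}=\Gamma_{\rm opt}=\sum_{k<m}\sqrt{c_{2k}}.$$

If $\nu$ is supported at zero, then $Q_k=0$ for $k\ge1$, and (4) is immediate. Assume otherwise, so every $c_n>0$.

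**Step 2: Forward versus Static.** Two applications of Cauchy–Schwarz give

$$c_{m-1}^2\le c_{k+l}\,c_{2m-2-k-l}\le\sqrt{c_{2k}c_{2l}}\;c_{2m-2-k-l}.$$

Divide by $\sqrt{c_{2k}c_{2l}}$, sum over $k,l$, and reverse both indices on the right. This gives $\Gamma_{\rm fwd}^2\le\Gamma_{\rm stat}^2$. Equality in the term $k=l=0$ forces $\nu$ to be supported at one point $x$, in which case $Q_k=x^kQ_0$.

**Step 3: The Ceiling.** Put $\beta_k=\min(4k+1,m)$. For each $j<m$, we claim that at least $\sum_{k\le j}\beta_k$ pairs $(k,l)\in\{0,\dots,m-1\}^2$ satisfy $k+l\le2j$.

If $2j<m$, the number of pairs is $(j+1)(2j+1)=\sum_{k\le j}(4k+1)$. Otherwise, with $r=m-1-j$, it is $m^2-r(2r+1)\ge m(j+1)$.

Since $c_n$ is nonnegative and nonincreasing, summation by parts gives $\sum_k\beta_kc_{2k}\le\Gamma_{\rm stat}^2$. Hence

$$\Gamma_{\rm opt}^2\le\Gamma_{\rm stat}^2\sum_{k<m}\beta_k^{-1}\le\Big(2+\frac{1+\ln m}{4}\Big)\Gamma_{\rm stat}^2.$$

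**Step 4: Sharpness.** For $d\nu=(1-x)\,dx$, we have $c_n=1/((n+1)(n+2))$. Thus

$$\Gamma_{\rm fwd}\to1,\qquad\Gamma_{\rm stat}^2=\ln m+O(1),\qquad\Gamma_{\rm mir}=\tfrac12\ln m+O(1).$$

Finitely supported measures on $(0,1)$ approximate the required moments arbitrarily well. Each arises in the Gaussian model with $\eta=1$: place its atoms at $(1-\lambda_i)^W$ and choose $q_i$ to match their masses. □

### B.2 Proof of Corollary 5.2

Normalize $\Gamma_{\rm stat}=1$. By (6), all inner products among the $Q_k$ and $D_{m-1-k}$ agree up to $o(1)$ with the corresponding $\langle a_k,Ha_l\rangle$. These are moments of measures of bounded mass, so it suffices to consider subsequences along which the measures converge weakly.

If the limit is not supported at zero, every $c_{2k}$ is positive. All gains then converge to the expressions in Section B.1. If it is supported at zero, then $\Gamma_{\rm opt}\to1$, which also bounds $\Gamma_{\rm fwd}$. In both cases,

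$$\Gamma_{\rm mir}\ge\Gamma_{\rm opt}-2\sum_k\|Q_{m-1-k}-D_k\|=\Gamma_{\rm opt}-o(1).\qquad\square$$

### B.3 Proof of Proposition 5.3

The reference gradient is $g=-\xi x$, so each nonzero score has the form $S=\langle g,a\rangle$. The retention probability is $w=1-\alpha+\alpha\operatorname{sign}S$. Symmetry of $\xi$ gives

$$\mathbb Ew=1-\alpha,\qquad\mathbb E[wxx^\top]=(1-\alpha)H.$$

Also,

$$\mathbb E[wg]=\alpha\,\mathbb E|\xi|\;\mathbb E[x\operatorname{sign}\langle x,a\rangle]=\frac{2\alpha}{\pi}\frac{Ha}{|a|_H}=\frac{2\alpha}{\pi}G^*\frac S{\|S\|}.$$

In window $k$, the displacement $e_t=\theta_t-\theta^*$ therefore obeys exactly

$$e_{t+1}=Pe_t-\eta\,\frac{2\alpha}{\pi(1-\alpha)}\,G^*h_k .$$

This also holds for a zero score. Unroll the recurrence and pair it with $q$. □

## C Proof of Theorem 5.4

**Step 1: Attainable Updates.** Work in an eigenbasis of $H$. Put

$$\zeta=(-\xi,H^{-1/2}x),\qquad p=(1,H^{1/2}(\theta-\theta^*)),$$

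and give the added noise coordinate the eigenvalue $\lambda_0=0$. Then $\zeta$ is standard Gaussian, $L=|p|^2/2$, and one update is

$$p_i^+=p_i-\eta\lambda_ib_i,\qquad b=Ap,\qquad A=\mathbb E[w\zeta\zeta^\top].$$

Here $c_\alpha I\preceq A\preceq I$, where $c_\alpha>0$ is the least possible value of $\mathbb E[wZ_1^2]$. For static weights, the weighted loss $\frac12\langle p,Ap\rangle$ is nonincreasing. This gives $L(\theta_T)\le1/(2c_\alpha)$.

Define the *shape* of a pair $(p,b)$ to be

$$k_1=\langle b,p\rangle/|p|^2,\qquad k_2=|b-k_1p|/|p|.$$

The vector $b$ is attainable at $p$ exactly when its shape lies in $\mathcal K_\alpha$. To see this, take $Z_1,Z_2$ to be the components of $\zeta$ along $p$ and $b-k_1p$, using any orthogonal direction if the latter vanishes. Necessity follows by conditioning $w$ on them, and sufficiency by choosing $w$ to depend only on them.

The set $\mathcal K_\alpha$ is compact, convex and symmetric in its second coordinate. Small bounded perturbations of $w=1-\alpha/2$ show that it has nonempty interior.

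For $\psi\in(0,\pi/2)$, write $a=\cos\psi$, $\beta=1+a$ and $\gamma=\tan^2(\psi/2)$. Then

$$\beta(1+\gamma)=2,\qquad\beta^2\gamma=\sin^2\psi.\tag{7}$$

**Step 2: A Decreasing Energy.** Fix $\psi>\varphi_\alpha$ and any schedule. At each step, set $\kappa=|b|^2/\langle b,p\rangle\in(0,1]$ and $v=p-b/\kappa$. Since $b/\kappa$ is the projection of $p$ onto $b$,

$$|v|\le\sin\varphi_\alpha\,|p|,\qquad p_i^+=p_i+\tau\lambda_i(v_i-p_i),\qquad\tau=\eta\kappa\le1.$$

Define $s_T=s_*\ge1$ and $s_t=s_{t+1}+\tau_t$. For a cutoff $\rho\in(0,1)$, put $\omega(s)=s^{\gamma-1}$ and

$$V_\lambda(s)=\begin{cases}\beta^2s^\gamma/(1+\beta\lambda s),&\lambda\le\rho,\\ \omega(s)/\lambda,&\lambda>\rho.\end{cases}$$

We claim that each scalar coordinate satisfies, with $s=s_t$,

$$V(s-\tau)(p^+)^2-V(s)p^2\le\tau\omega(s)\Big[v^2-\sin^2\psi\,p^2+C\Big(\rho+\frac1{\rho s_*}\Big)(p^2+v^2)\Big].\tag{8}$$

For $\lambda\le\rho$, differentiation and (7) give

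$$-V'-2\lambda V+\lambda^2V^2/\omega=-\omega\sin^2\psi.$$

Since $2\lambda Vpv\le\omega v^2+\lambda^2V^2p^2/\omega$, it follows that

$$-V'p^2+2\lambda Vp(v-p)\le\omega(v^2-\sin^2\psi\,p^2).$$

The left side, multiplied by $\tau$, is the first-order part of the left side of (8). On $[s-\tau,s]\subset[s/2,s]$, we have $\lambda V+|V'|+s|V''|\le C\omega(s)$. The remainder is thus at most $C\tau\omega(s)(\rho+1/s)(p^2+v^2)$.

For $\lambda>\rho$, convexity gives $(p^+)^2\le(1-\tau\lambda)p^2+\tau\lambda v^2$. Combining this with $V(s-\tau)\le(1+C\tau/s)V(s)$ proves (8).

Choose $\rho$ small and then $s_*$ large, depending only on $\alpha$ and $\psi$. Summing (8) over coordinates shows that $\sum_iV_{\lambda_i}(s_t)p_{t,i}^2$ is nonincreasing. Initially it equals $\beta^2s_0^\gamma\le4(s_*+T)^\gamma$. Finally, $V_\lambda(s_*)$ is bounded below uniformly on $\lambda\in[0,1]$. Hence $L(\theta_T)\le C_{\alpha,\psi}T^\gamma$. Letting $\psi\downarrow\varphi_\alpha$ proves the upper bound.

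**Step 3: An Extremal Profile.** Choose an interior point of $\mathcal K_\alpha$ with angle $\psi\in(0,\varphi_\alpha)$. Such angles approach $\varphi_\alpha$. Write the point as $\kappa(a^2,a\sin\psi)$, and set

$$u(x)=(1+\beta x)e^{-ax},\qquad u'(x)=(1-a\beta x)e^{-ax}.$$

If $X$ has density proportional to $x^{\gamma-1}e^{-2ax}$ on $(0,\infty)$, then

$$\mathbb E[\beta X]=\frac{1-a}{2a},\qquad\mathbb E[(\beta X)^2]=\frac{1-a}{2a^2}.$$

Expanding the products gives, in $L^2(x^{\gamma-1}dx)$,

$$\langle u,u'\rangle=\|u'\|^2=a^2\|u\|^2.$$

Thus $(u,\kappa u')$ has exactly the chosen shape.

**Step 4: A Finite Schedule.** Fix a small $\delta>0$. For $t\ge T_1=\lceil T/2\rceil$, put

$$s_t=\delta^{-1}+\eta\kappa(T-t),\qquad S=s_{T_1}.$$

Take eigenvalues $\lambda_i=e^{-(i-1)\delta}$, stopping at the first $\lambda_d\le\delta/S$. Then $d=O(\log T)$. For an amplitude $M>0$, prescribe

$$p_{t,i}=M\lambda_i^{\gamma/2}u(\lambda_is_t),\qquad 1\le i\le d.$$

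The required $b_{t,i}$ is $\kappa M\lambda_i^{\gamma/2}$ times the average of $u'$ over $[\lambda_is_{t+1},\lambda_is_t]$.

The points $\lambda_is_t$ form a geometric grid covering $[\delta,1/\delta]$, and $s_{t+1}/s_t=1-O(\delta)$. Consider $|p|^2$, $\langle p,b\rangle$ and $|b|^2$ over these $d$ coordinates, each multiplied by $\delta s_t^\gamma/M^2$. They are Riemann sums in $\log x$, with tails dominated by $Cx^\gamma e^{-ax/2}$. As $\delta\to0$, they converge to the corresponding integrals for $(u,\kappa u')$, uniformly in $t$ and $T$. For a sufficiently small fixed $\delta$, every resulting shape $(k_1,k_2)$ lies in $\mathcal K_\alpha$.

Append the noise coordinate $p_0=1$ with $b_0=k_1$, a choice that is free because $\lambda_0=0$. This preserves $k_1$ and decreases $k_2$. Convexity and symmetry of $\mathcal K_\alpha$ show that every prescribed update is attainable.

**Step 5: Reaching the Profile.** Choose $M$ so that the $d$ moving coordinates have norm $r$ at time $T_1$. During the first $T_1$ steps, move them linearly from zero to that value. For large $T$, we have $\eta\lambda_dT_1\ge c\delta$, so the required components of $b$ have norm at most $Cr/\delta$.

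Take $b_0=\kappa a^2$ during these steps. As $r\to0$, their shapes converge uniformly to $(\kappa a^2,0)$. This point is interior to $\mathcal K_\alpha$, being the midpoint of two interior points. A small constant $r$, independent of $T$, therefore makes all these steps attainable.

The Riemann-sum estimate at times $T_1$ and $T$ now gives

$$L(\theta_T)\ge c\,r^2(\delta S)^\gamma\ge c'\,T^\gamma.$$

Letting $\psi\uparrow\varphi_\alpha$ completes the proof. □
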